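\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\tL}{\mathsf L}
\newcommand{\tC}{\mathsf C}
\newcommand{\tG}{\mathsf G}
\newcommand{\tR}{\mathsf R}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Splitting beyond frugality]{Splitting Beyond Frugality: The Optimal Error for Every Evaluation Budget}
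\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider sums of maximal monotone operators, accessed through resolvents, and of Lipschitz, cocoercive and gradient operators, accessed through forward steps. Given a separate limit on the number of evaluations of each operator, we determine the smallest worst-case residual of any deterministic method. The upper and lower bounds match up to absolute constants, independent of the number of operators. In convex minimization, the errors of the individual terms add up. It follows that smooth terms should be evaluated with frequencies proportional to the cube roots of their smoothness constants. The lower bound covers adaptive evaluation orders and rests on a multiscale Poincar\'e inequality.
\end{abstract}
\maketitle

\section{Introduction}

A splitting method looks for a zero of a sum of operators while using one summand at a time. The problem studied here is
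\begin{equation}\label{eq:P}
\text{find } x\in\cH \text{ such that}\quad 0\in\sum_{i=1}^n A_i(x)+\sum_{j=1}^m C_j(x),
\end{equation}
on a real Hilbert space $\cH$. Each $A_i$ is maximal monotone and is accessed through its resolvents. Each $C_j$ is evaluated directly and has one of three types:
\begin{itemize}
\item[($\tL$)] $C_j$ is monotone and $\beta_j$-Lipschitz;
\item[($\tC$)] $C_j$ is $\frac1{\beta_j}$-cocoercive;
\item[($\tG$)] $C_j$ is the $\beta_j$-Lipschitz gradient of a convex function $f_j$.
\end{itemize}

The classical methods of \cite{LM,DY} are \emph{frugal}: they evaluate every operator once per iteration. Ryu \cite{Ryu} and Malitsky and Tam \cite{MT} found how much memory frugal resolvent splittings need. For cocoercive forward terms, \AA kerman, Chenchene, Giselsson and Naldi \cite{ACGN} characterized all averaged frugal methods with minimal memory. Such descriptions do not say which method is fast, and parameters are chosen numerically \cite{BB} or by heuristics \cite{ACGN}. The experiments in \cite{ACGN} show a large benefit from using the individual constants $\beta_j$, and they leave open how the forward term should be split. When the constants differ, it is also unclear why all operators should be evaluated equally often. We therefore ask:
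\begin{center}
\emph{How accurately can \eqref{eq:P} be solved with $k_i$ resolvents of $A_i$ and $N_j$ evaluations of $C_j$?}
\end{center}

We answer this for all budgets and all deterministic methods. Put $\bar k_i:=\min\{k_i,k_1\}$ and $\bar N_j:=\min\{N_j,k_1\}$. If a primal-dual solution lies within distance $R$ of the origin, the optimal residual is $\cE R$ up to absolute constants, where
\begin{equation}\label{eq:E}
\boxed{\ \cE:=\Big(\sum_{i=2}^n\frac{\sigma_i^2}{\bar k_i^2}\Big)^{1/2}
+\sum_{j\in\tL}\frac{\beta_j}{\bar N_j}
+\sum_{j\in\tC\cup\tG}\frac{\beta_j}{\bar N_j^2}
+\max_{j\in\tC}\frac{\beta_j}{N_j}.\ }
\end{equation}
The weights $\sigma_i>0$ fix the primal-dual norm and are arbitrary. The operator $A_1$ is singled out because the forward terms enter the residual at a point of its domain.

Several parts of this picture have precedents. For a single cocoercive operator, the optimal order $\beta R/N$ is known \cite{PR}. For convex finite sums with equal constants, Woodworth and Srebro \cite{WS} determined the total number of calls that deterministic methods need. Sliding methods \cite{Lan,LO} evaluate two terms at different frequencies. Kovalev and Borodich \cite{KB} nest this construction for many terms, with a constant exponential in their number. Zhang and Jaillet \cite{ZJ} update the dual blocks of a distributed problem at different rates. The cyclic method of \cite{HYMY} matches the worst-case order of the full forward-backward step. Randomized methods obey different bounds \cite{CAD,Zhou} and are not considered here.

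The main difficulty is to prove that the sums in \eqref{eq:E} are unavoidable. Placing hard instances in orthogonal subspaces gives only the largest summand. Grouping operators with similar budgets gives only the largest group. We need one instance in which all operators obstruct the method together, each on its own time scale, whatever order the method chooses.

\subsection{Organization of the paper}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:upper} constructs a method with residual of order $\cE R$, and Section~\ref{sec:lower} shows that no method does better. Section~\ref{sec:cons} treats convex minimization, the allocation of a total budget, and special cases.

\subsection{Contributions}
\begin{itemize}
\item We determine the minimax residual of \eqref{eq:P} for every budget, cf.\ Theorem~\ref{thm:main}.
\item We prove that in convex minimization the errors of smooth and nonsmooth terms add up, cf.\ Theorem~\ref{thm:convex}.
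\item We find the optimal evaluation frequencies when operators have different constants and different prices, cf.\ Corollaries~\ref{cor:price} and~\ref{cor:strong}. In particular, a $\mu$-strongly convex finite sum with $\mu\le m\min_j\beta_j$ has deterministic gradient complexity of order $(\sum_j\beta_j^{1/3})^{3/2}\mu^{-1/2}\log(1/\varepsilon)$.
\end{itemize}

\subsection{Notation}
We write $J_A:=(\Id+A)^{-1}$ and use standard facts on monotone operators from \cite{BC}. The letters $\tL,\tC,\tG$ also denote the index sets of the three types. Empty sums and maxima are zero. The relation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The function $\mathbf 1_I$ equals $1$ on $I$ and $0$ elsewhere, while $\iota_X$ equals $0$ on $X$ and $+\infty$ elsewhere.

\section{Algorithmic model}\label{sec:model}

Fix $n\ge1$ and $m\ge0$ with $n+m\ge2$, the types of the $C_j$, and positive numbers $\beta_1,\dots,\beta_m$, $\sigma_2,\dots,\sigma_n$ and $R$.

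\begin{definition}[Problem class]
The class $\mathcal P(R)$ consists of the problems \eqref{eq:P} for which there are $x^\star$ and $a_i^\star\in A_i(x^\star)$ with
\[
\sum_{i}a_i^\star+\sum_jC_j(x^\star)=0,\qquad \|x^\star\|^2+\sum_{i\ge2}\sigma_i^{-2}\|a_i^\star\|^2\le R^2 .
\]
\end{definition}

\begin{definition}[Methods and budgets]
A \emph{method} makes a sequence of calls. A call returns either $J_{\gamma A_i}(w)$ or $C_j(w)$, for an index, a point $w$ and a step size $\gamma>0$ chosen by the method. Each call, and the final output, may be any deterministic function of the previous answers. The method has \emph{budget} $(k,N)$, with integers $k_i,N_j\ge1$, if it makes at most $k_i$ calls to $A_i$ and $N_j$ calls to $C_j$, whatever the answers are. Its output is a family $(x_i,a_i)_{i=1}^n$, with \emph{residual}
\[
\Res:=\Big(\Big\|\sum_ia_i+\sum_jC_j(x_1)\Big\|^2+\sum_{i\ge2}\sigma_i^2\|x_i-x_1\|^2\Big)^{1/2}
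\]
if $a_i\in A_i(x_i)$ for all $i$, and $\Res:=+\infty$ otherwise.
\end{definition}

No linearity, stationarity or memory bound is imposed, and the order of the calls may depend on the answers. When an operator is a subdifferential, a call may also return function values at the query point and at its proximal point.

It is convenient to express these notions on $\cH^n$. For $\bs z=(x,v_2,\dots,v_n)$ let
\[
\bs A(\bs z):=A_1(x)\times\prod_{i\ge2}\sigma_iA_i^{-1}(\sigma_iv_i),\qquad \bs C_j(\bs z):=(C_j(x),0,\dots,0).
\]
Let $\bs S_i(\bs z)$ have $\sigma_iv_i$ in position $1$, $-\sigma_ix$ in position $i$, and zeros elsewhere. A sum $\sum_{i\in I}\bs S_i$ is skew and has norm $(\sum_{i\in I}\sigma_i^2)^{1/2}$. The operator
\begin{equation}\label{eq:F}
\bs F:=\bs A+\sum_{i\ge2}\bs S_i+\sum_j\bs C_j
\end{equation}
is maximal monotone, and a problem is in $\mathcal P(R)$ exactly when $\bs F$ has a zero of norm at most $R$. An output amounts to a point $\hat{\bs z}=(x_1,a_2/\sigma_2,\dots,a_n/\sigma_n)$ together with the element $(a_1,\sigma_2x_2,\dots,\sigma_nx_n)$ of $\bs A(\hat{\bs z})$. Its residual is the norm of the corresponding element of $\bs F(\hat{\bs z})$.

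\section{Sufficient conditions on the budget}\label{sec:upper}

\subsection{The strongly monotone case}
We first consider the auxiliary problem
\begin{equation}\label{eq:aux}
0\in A(x)+\sum_jB_j(x),
\end{equation}
where $A$ is maximal and $\mu$-strongly monotone. Each $B_j$ has type $\tL$, $\tC$, $\tG$ or a fourth type $\tR$. Type $\tR$ means that $B_j$ is $\frac1{\beta_j}$-cocoercive and that both its values and its resolvents are available.

The method takes $T$ steps. For each $j$, these are divided into $r_j$ consecutive \emph{windows} of equal length, and $B_j$ is used at the end of each window.

\begin{algo}[Multirate splitting]\label{alg}
Pick $x^0\in\cH$, an integer $T\ge1$ and divisors $r_j$ of $T$. Let
\[
\alpha_t:=\frac{2t-1}{T^2},\qquad \phi_0:=\max_{j\in\tC}\frac{\beta_j}{r_j},\qquad
\phi_j:=\begin{cases}2\beta_j/r_j&j\in\tL,\\ 5\beta_j/r_j^2&\text{otherwise.}\end{cases}
\]
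Set $p=y_j=q_j=x^0$ and $h_j=B_j(x^0)$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $\ell_j:=\lceil tr_j/T\rceil$ be the number of the current window of $j$. The weights $\alpha_s$ of this window sum to $W_j:=(2\ell_j-1)/r_j^2$. Put $\omega_j:=\phi_j/W_j$, $\omega_0:=\phi_0/\alpha_t$ and $\gamma:=(\omega_0+\sum_j\omega_j)^{-1}$. Compute
\[
x^t:=J_{\gamma A}\Big(\gamma\omega_0p+\gamma\sum_j(\omega_jy_j-h_j)\Big),\qquad p\leftarrow x^t .
\]
\item Go through the indices $j$ whose window ends at $t$, one at a time. Let $\bar x:=W_j^{-1}\sum_s\alpha_sx^s$, summed over that window. Dropping the index $j$, replace the variables by the following values:
\begin{align*}
(\tR)\quad&y^+=J_{B/\omega}(\bar x+h/\omega),\qquad h^+=h+\omega(\bar x-y^+);\\
(\tC)\quad&y^+=\frac{\omega\bar x+h-B(p)+\frac\beta2p}{\omega+\frac\beta2},\quad h^+=h+\omega(\bar x-y^+),\quad p^+=p+\frac{\beta W}{2\phi_0}(y^+-p);\\
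(\tG)\quad&q^+=q+\frac{2\ell-1}{\ell^2+1}(\bar x-q),\qquad h^+=B(q^+),\qquad y^+=\bar x-(h^+-h)/\omega;\\
(\tL)\quad&y^+=\bar x-(B(\bar x)-h)/\omega,\qquad h^+=B(y^+).
\end{align*}
\end{enumerate}
Return $\hat x:=\sum_t\alpha_tx^t$ and the vectors $h_j$.
\end{algo}

The algorithm makes $T$ calls to $A$ and at most $2r_j+1$ calls to $B_j$. Window averages and delayed anchors come from sliding methods \cite{Lan,ZJ}. Update $(\tL)$ is Tseng's correction \cite{Tseng}, and $(\tG)$ is the dual step of Lan and Zhou \cite{LZ}. In $(\tC)$, all cocoercive operators take turns in using the one point $p$. This is why their first-order errors combine as a maximum.

For the analysis, suppose that $B_j(0)=0$ for all $j$ and $f_j(0)=0$ for $j\in\tG$. After $\ell$ windows of $j$, define
\[
V_j:=\frac{(2\ell+1)^2}{5\beta_jr_j^2}\|h_j\|^2\ \ (j\in\tR\cup\tC),\qquad
V_j:=\frac{2(\ell^2+1)}{r_j^2}f_j(q_j)\ \ (j\in\tG),\qquad V_j:=0\ \ (j\in\tL).
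\]
These quantities are nonnegative.

\begin{lemma}\label{lem:window}
Under this normalization, every update in Step 2 satisfies
\begin{equation}\label{eq:window}
\phi\|y^+\|^2+V^++\phi_0\|p^+\|^2\le\phi\|\bar x\|^2+\phi\|\bar x-y\|^2+2W\ip h{\bar x}+V+\phi_0\|p\|^2,
\end{equation}
where $p^+=p$ except for type $\tC$.
\end{lemma}

\begin{proof}
Consider the $\ell$th window and put $\lambda:=W/\omega$. Except for type $\tL$, we have $\lambda=(2\ell-1)^2/(5\beta r^2)$.

\emph{Types $\tR$ and $\tC$.} Here $V=\lambda\|h\|^2$ and $\omega y^++h^+=\omega\bar x+h$. Taking squared norms and multiplying by $\lambda$ gives
\[
\phi\|y^+\|^2+2W\ip{h^+}{y^+}+\lambda\|h^+\|^2=\phi\|\bar x\|^2+2W\ip h{\bar x}+V .
\]
Since $(2\ell-1)^2+10(2\ell-1)\ge(2\ell+1)^2$, we have $(\lambda+2W/\beta)\|h^+\|^2\ge V^+$. So it suffices to show that
\begin{equation}\label{eq:coco}
2W\ip{h^+}{y^+}\ge\frac{2W}\beta\|h^+\|^2+\phi_0\big(\|p^+\|^2-\|p\|^2\big).
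\end{equation}
For type $\tR$ this is cocoercivity, because $h^+=B(y^+)$. For type $\tC$ we have $h^+-\frac\beta2y^+=B(p)-\frac\beta2p$, and cocoercivity bounds the norm of this vector by $\frac\beta2\|p\|$. Expanding the square yields
\[
2\ip{h^+}{y^+}\ge\frac2\beta\|h^+\|^2+\frac\beta2\big(\|y^+\|^2-\|p\|^2\big).
\]
As $W\le2/r$, the point $p^+$ is a convex combination of $p$ and $y^+$. Hence $\phi_0(\|p^+\|^2-\|p\|^2)\le\frac{\beta W}2(\|y^+\|^2-\|p\|^2)$, and \eqref{eq:coco} follows.

\emph{Type $\tG$.} Here $h=\nabla f(q)$. Smoothness and convexity give
\[
f(q^+)\le f(q)+\ip{h^+}{q^+-q}-\frac1{2\beta}\|h^+-h\|^2,\qquad f(q^+)\le\ip{h^+}{q^+}.
\]
Let $\Lambda:=((\ell-1)^2+1)/r^2$, and add these inequalities with weights $2\Lambda$ and $2W$. Since $\Lambda(q^+-q)+Wq^+=W\bar x$, we get
\[
V^+\le V+2W\ip{h^+}{\bar x}-\frac\Lambda\beta\|h^+-h\|^2 .
\]
Moreover $\phi\|y^+\|^2=\phi\|\bar x\|^2-2W\ip{h^+-h}{\bar x}+\lambda\|h^+-h\|^2$. Adding the two proves \eqref{eq:window}, because $\Lambda/\beta-\lambda=(\ell-3)^2/(5\beta r^2)\ge0$.

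\emph{Type $\tL$.} Here $h=B(y)$ and $\omega\ge\beta$. In the identity
\[
\phi\|y^+\|^2=\phi\|\bar x\|^2-2W\ip{B(\bar x)-h}{\bar x}+\frac\phi{\omega^2}\|B(\bar x)-h\|^2,
\]
use $\ip{B(\bar x)}{\bar x}\ge0$ and $\|B(\bar x)-h\|\le\omega\|\bar x-y\|$.
\end{proof}

\begin{proposition}\label{prop:strong}
Let $x^\star$ solve \eqref{eq:aux}, and let $\cE_0:=\phi_0+\sum_{j\in\tL}\beta_j/r_j+\sum_{j\notin\tL}\beta_j/r_j^2$. The output of Algorithm~\ref{alg} satisfies
\[
\mu\|\hat x-x^\star\|^2+\sum_{j\in\tR}\frac1{\beta_j}\|h_j-B_j(x^\star)\|^2\le8\,\cE_0\|x^0-x^\star\|^2 .
\]
\end{proposition}

\begin{proof}
The algorithm commutes with translations of $x$, and with moving a constant vector from $B_j$ to $A$. We may therefore assume $x^\star=0$, $0\in A(0)$ and the normalization above. Step 1 gives $a^t\in A(x^t)$ with
\[
a^t+\omega_0(x^t-p)+\sum_j\big(h_j+\omega_j(x^t-y_j)\big)=0 .
\]
Taking the inner product with $2\alpha_tx^t$, we obtain
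\[
2\mu\alpha_t\|x^t\|^2+\phi_0\big(\|x^t\|^2-\|p\|^2\big)
+\sum_j\alpha_t\Big[2\ip{h_j}{x^t}+\omega_j\big(\|x^t\|^2+\|x^t-y_j\|^2-\|y_j\|^2\big)\Big]\le0 .
\]
Sum over $t$. Within a window of $j$, the quantities $h_j$, $y_j$ and $\omega_j$ are constant. By Jensen's inequality, this window contributes at least
\[
2W_j\ip{h_j}{\bar x}+\phi_j\big(\|\bar x\|^2+\|\bar x-y_j\|^2-\|y_j\|^2\big).
\]
By Lemma~\ref{lem:window}, this is at least the change of $\phi_j\|y_j\|^2+V_j+\phi_0\|p\|^2$ in the update that ends the window. The sum therefore telescopes. Initially $V_j\le\beta_jr_j^{-2}\|x^0\|^2$, and at the end $V_j\ge\frac4{5\beta_j}\|h_j\|^2$ for $j\in\tR$. Since $\sum_t\alpha_t=1$, we conclude that
\[
2\mu\|\hat x\|^2+\sum_{j\in\tR}\frac4{5\beta_j}\|h_j\|^2\le6\,\cE_0\|x^0\|^2.\qedhere
\]
\end{proof}

\subsection{The general case}
We pass to \eqref{eq:P} by recursive regularization \cite{AZ,CL}. An operator with a small budget cannot be evaluated in every stage, so each term is replaced by a constant once its budget runs out.

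\begin{proposition}\label{prop:upper}
For every budget there is a method, independent of $R$, with $\Res\lesssim\cE R$ on $\mathcal P(R)$. Its output also satisfies $\|x_1\|\le4R$.
\end{proposition}

\begin{proof}
\emph{Levels.} If $j\in\tC$ and $N_j>k_1$, write $C_j$ as a sum of $\lfloor N_j/k_1\rfloor$ equal parts with budget $k_1$ each. This at most doubles $\cE$. Reduce every other budget exceeding $k_1$ to $k_1$. We may thus assume that no budget exceeds $k_1$.

The \emph{level} of a term $\bs S_i$ or $\bs C_j$ of \eqref{eq:F} is the largest integer $e\ge0$ such that $2^{e+2}+e-3$ is at most its budget, $k_i$ or $N_j$. That budget is then less than $9\cdot2^e$. Let $S$ be the highest level and $\bs K_s$ the sum of the terms of level $s$. Put
\[
\nu_s:=4\cdot10^5\cdot4^s\cE,\qquad\mu_s:=\nu_0+\dots+\nu_s .
\]
The Lipschitz constant of $\bs K_s$ is at most $81\cdot4^s\cE\le\nu_s$.

\emph{Stages.} Start from $\bs z_0:=0$ and $\bs F_{-1}:=\bs F$. For $s=0,\dots,S$, define
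\[
\bs D_s(\bs z):=\nu_s(\bs z-\bs z_s)+\bs K_s(\bs z_s)-\bs K_s(\bs z),\qquad \bs F_s:=\bs F_{s-1}+\bs D_s .
\]
Then $\bs F_s=\bs A+\sum_{l>s}\bs K_l+\mu_s\Id+\bs w_s$ with a known vector $\bs w_s$, so $\bs F_s$ has a unique zero $\bs z_s^\star$. We show how to compute $\bs z_{s+1}$ with
\begin{equation}\label{eq:stage}
\|\bs z_{s+1}-\bs z_s^\star\|\le\tfrac1{24}\|\bs z_s-\bs z_s^\star\| .
\end{equation}

If $\bs S_i$ has level $s$, the $i$th row of $0\in\bs F_s(\bs z)$ involves only $v_i$, and one resolvent of $A_i$ solves it exactly. The later regularizers are centered at this value, so it remains exact without further calls.

If $\bs S_i$ has level greater than $s$, the $i$th row reads
\[
\sigma_iv_i=B_i(x):=\big(A_i^{-1}+\mu_s\sigma_i^{-2}\Id\big)^{-1}(x-w_{s,i}/\sigma_i).
\]
This shifted Yosida approximation has type $\tR$ with constant $\sigma_i^2/\mu_s$. A value or a resolvent of $B_i$ costs one resolvent of $A_i$. Substituting into the first row gives a problem \eqref{eq:aux} with $A=A_1+\mu_s\Id+w_{s,1}$.

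For $s<S$, apply Algorithm~\ref{alg} to this problem, starting from the first component of $\bs z_s$. Use $T=2^{S-s}$, and $2^{e-s}$ windows for a term of level $e$. Set $x=\hat x$ and $v_i=h_i/\sigma_i$. Since $\mu_s\ge\cE$, we have $\cE_0\le81\cdot4^s\cE$. Proposition~\ref{prop:strong} gives $\mu_s\|\bs z_{s+1}-\bs z_s^\star\|^2\le8\cE_0\|\bs z_s-\bs z_s^\star\|^2$, which implies \eqref{eq:stage}. For $s=S$, one resolvent of $A_1$ solves the first row, so $\bs z_{S+1}=\bs z_S^\star$.

A term of level $e$ uses at most $\sum_{s<e}(2^{e-s+1}+1)+1=2^{e+2}+e-3$ calls. The operator $A_1$ uses $2^{S+1}-1\le k_1$ calls. The budget is respected.

\emph{Residual.} Let $\bs z_{-1}^\star$ be a zero of $\bs F$ of norm at most $R$, and put $d_s:=\|\bs z_s-\bs z_{s-1}^\star\|$. We have $\|\bs D_s(\bs z)\|\le2\nu_s\|\bs z-\bs z_s\|$ and $\bs D_s(\bs z_{s-1}^\star)\in\bs F_s(\bs z_{s-1}^\star)$. Strong monotonicity gives $\|\bs z_s^\star-\bs z_{s-1}^\star\|\le2d_s$, and so $\|\bs z_s-\bs z_s^\star\|\le3d_s$. By \eqref{eq:stage}, $d_s\le8^{-s}R$. Thus $\hat{\bs z}:=\bs z_S^\star$ satisfies
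\[
\|\hat{\bs z}-\bs z_s\|\le3d_s+2\sum_{l>s}d_l\le4\cdot8^{-s}R .
\]
In particular $\|\hat{\bs z}\|\le4R$. Output $\hat{\bs z}$ and $-\mu_S\hat{\bs z}-\bs w_S\in\bs A(\hat{\bs z})$. The corresponding element of $\bs F(\hat{\bs z})$ is $-\sum_s\bs D_s(\hat{\bs z})$, and its norm is at most $\sum_s8\nu_s8^{-s}R\le16\nu_0R$.
\end{proof}

\section{Necessary and sufficient conditions on the budget}\label{sec:lower}

From now on $\cH$ is infinite-dimensional. We attach a price to each operator and record the calls of a method along a line, each call occupying a length equal to its price. The hard instances are defined from this record.

\subsection{A multiscale Poincar\'e inequality}
Fix \emph{prices} $c_1,\dots,c_d>0$ and a word $j_1,\dots,j_T$ in the letters $1,\dots,d$, with
\begin{equation}\label{eq:prices}
\sum_{j=1}^dc_j\le1,\qquad\sum_{t=1}^Tc_{j_t}\le1 .
\end{equation}
Starting at $0$, lay out consecutive intervals $I_0,I_1,\dots,I_T,I_{T+1}$ of lengths $1,c_{j_1},\dots,c_{j_T},1$. We call them \emph{cells}. Their union $\Omega$ has length at most $3$. The \emph{$j$-cuts} are the midpoints of the cells $I_t$ with $j_t=j$. They divide $\Omega$ into \emph{$j$-intervals}. On $L^2(\Omega)$, let $P$ be averaging over cells and $P_j$ averaging over $j$-intervals.

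\begin{lemma}\label{lem:poincare}
Let $u$ be nonincreasing and constant on cells, and put $\Delta:=\max u-\min u$. For each $j$, let $u_j$ be nonincreasing, constant on $j$-intervals, and valued in $[\min u,\max u]$. Then, for all $L_1,\dots,L_d>0$,
\[
\Big\|\sum_jL_j|u_j-u|\Big\|_{L^2(\Omega)}\ge\frac\Delta{84}\Big(\sum_j\sqrt{c_jL_j}\Big)^2 .
\]
\end{lemma}

\begin{proof}
Assume $\Delta>0$. After an affine change of values, all the functions are nondecreasing and valued in $[0,1]$, with $u=0$ on $I_0$ and $u=1$ on $I_{T+1}$. The function $Z:=\sum_jL_j|u_j-u|$ is constant on each half of each cell. Fix $\kappa>0$ and put $w_t:=\kappa+\max_{I_t}Z$. Then
\begin{equation}\label{eq:w}
\Big(\sum_{t=0}^{T+1}|I_t|\,w_t^2\Big)^{1/2}\le\sqrt3\,\kappa+\sqrt2\,\|Z\| .
\end{equation}

For $1\le t\le T$, let $u_{j_t}$ jump from $a_t$ to $b_t$ at the midpoint of $I_t$, and put $\delta_t:=b_t-a_t$. For a level $\theta\in[0,1]$ define
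\[
Y_t(\theta):=L_{j_t}\max\big\{0,\min\{\theta-a_t,b_t-\theta\}\big\},\qquad\text{so that}\qquad\int_0^1Y_t\,d\theta=\tfrac14L_{j_t}\delta_t^2 .
\]
Fix $\theta$. A monotone function jumps across $\theta$ at most once, so the indices $s$ with $Y_s(\theta)>0$ have distinct letters $j_s$.

Suppose that $u\le\theta$ on $I_t$. On the right half of $I_t$, each such index $s\le t$ satisfies $u_{j_s}-u\ge b_s-\theta$. Hence $w_t\ge\kappa+\sum_{s\le t}Y_s(\theta)$. If instead $u>\theta$ on $I_t$, then on the left half of $I_t$ each such index $s\ge t$ satisfies $u-u_{j_s}\ge\theta-a_s$. Hence $w_t\ge\kappa+\sum_{s\ge t}Y_s(\theta)$. Comparing each of the two groups of indices with an integral, we find
\[
\sum_{t=1}^T\frac{Y_t(\theta)}{w_t^2}\le2\int_0^\infty\frac{dy}{(\kappa+y)^2}=\frac2\kappa .
\]
Integration over $\theta$ gives
\begin{equation}\label{eq:jumps}
\sum_{t=1}^T\frac{L_{j_t}\delta_t^2}{w_t^2}\le\frac8\kappa .
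\end{equation}

On the end cells $t\in\{0,T+1\}$ all the functions are constant. There, \eqref{eq:prices} and $|u_j-u|\le1$ give
\[
\sum_j\sqrt{c_jL_j}\,|u_j-u|\le\Big(\sum_jL_j|u_j-u|^2\Big)^{1/2}\le\sqrt Z\le\frac{w_t}{2\sqrt\kappa}.
\]
For each $j$, the jumps of $u_j$ and the values of $|u_j-u|$ on the two end cells add up to $1$. Multiply this identity by $\sqrt{c_jL_j}$ and sum over $j$:
\[
\sum_j\sqrt{c_jL_j}\le\sum_{t=1}^T\frac{\sqrt{L_{j_t}}\,\delta_t}{w_t}\cdot\sqrt{|I_t|}\,w_t+\frac{w_0+w_{T+1}}{2\sqrt\kappa}.
\]
By Cauchy--Schwarz, \eqref{eq:w} and \eqref{eq:jumps}, the square of the right-hand side is at most $\frac{17}{2\kappa}(\sqrt3\kappa+\sqrt2\|Z\|)^2$. The infimum of this bound over $\kappa$ is $34\sqrt6\,\|Z\|\le84\|Z\|$.
\end{proof}

\subsection{Hard instances}\label{sec:instances}
Consider a method that calls $A_1$ and $d$ further oracles, whose prices satisfy $\sum_jc_j\le1$. A \emph{run} of oracle $j$ is a maximal string of consecutive calls to it, and costs $c_j$. Calls to $A_1$ are free but bounded in number. Suppose that the total cost of the runs never exceeds $1$.

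We define instances on $L^2(\Omega)$ and carry them to $\cH$ by a linear isometry $U$. Following the resisting oracle technique \cite{NY,WS}, we choose the word and $U$ while the method runs. At any moment $U$ is defined on $L^2(0,s)$, with range of infinite codimension. The point $s$ is the \emph{frontier}. It starts at $1$ and moves as follows.
\begin{enumerate}
\item Before a call to $A_1$ is answered, the current cell is completed if it is incomplete.
\item Before the first call of a run of $j$ is answered, the current cell is completed, the letter $j$ is appended, and the frontier moves to the midpoint of the new cell.
\item When the method stops, the current cell is completed and $I_{T+1}$ is added.
\end{enumerate}
Each time, $U$ is extended with values orthogonal to all vectors submitted so far, including the pending query or the output.

Thus, for each query $w$, the function $U^*w$ vanishes beyond the frontier at which $w$ is answered. This frontier is a cell boundary for a call to $A_1$, and a $j$-cut for a call to oracle $j$. We call an oracle \emph{local} if its answer is then determined by $w$ and by the construction up to the frontier. With local oracles, the answers given during the construction are those of the final instance. On that instance, the output point $\hat x$ satisfies
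\begin{equation}\label{eq:blind}
U^*\hat x=0\quad\text{on }I_{T+1}.
\end{equation}

Let $E:=U\Ran P$ and $E_j:=U\Ran P_j$. The projection onto $E$ is local as an oracle for $A_1$, and the projection onto $E_j$ is local as oracle $j$. Any answer computed from the relevant projection, the query and $U\mathbf 1_{I_0}$ is local too. This covers the values, gradients and proximal maps in the next lemma.

\begin{lemma}[Quadratic instance]\label{lem:quad}
Let $\mu,\beta_1,\dots,\beta_d>0$ and $\Gamma:=\sum_jc_j^{2/3}\beta_j^{1/3}$. Take $A_1=\partial g$, and let oracle $j$ describe $f_j$, where
\[
g:=\frac\mu2\|\cdot-RU\mathbf 1_{I_0}\|^2+\iota_E,\qquad f_j:=\frac{\beta_j}2\dist^2(\cdot,E_j).
\]
Then the minimizer $x^\star$ of $g+\sum_jf_j$ satisfies
\[
\|x^\star\|^2+\sum_j\frac{\|\nabla f_j(x^\star)\|^2}{\mu\beta_j}\le R^2,\qquad
\|\hat x-x^\star\|\ge\frac R3\exp\Big(-120\sqrt{\mu/\Gamma^3}\Big).
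\]
\end{lemma}

\begin{proof}
Write $x^\star=RUx$, and let $x_t$ be the value of $x\in\Ran P$ on $I_t$. The optimality condition is
\begin{equation}\label{eq:opt}
\Big(\mu+\sum_j\beta_j\Big)x=\mu\mathbf 1_{I_0}+\sum_j\beta_jPP_jx .
\end{equation}
This is a fixed-point equation for a contraction. Averaging over consecutive intervals preserves nonnegative nonincreasing functions, so $x$ is such a function. Clearly $x_0>0$. Neighboring cells meet a common $j$-interval, so $x_t>0$ implies $x_{t+1}>0$.

Pairing \eqref{eq:opt} with $x$ gives $\|x\|^2+\mu^{-1}\sum_j\beta_j\|x-P_jx\|^2=x_0$. Since $x_0^2\le\|x\|^2$, we get $x_0\le1$ and the first claim.

Next pair \eqref{eq:opt} with $1/x\in\Ran P$, and use $\int_\Omega x/P_jx=|\Omega|$. This gives
\[
\sum_j\beta_j\int_\Omega\Big(\frac{P_jx}x+\frac x{P_jx}-2\Big)=\mu\Big(|\Omega|-\frac1{x_0}\Big)\le2\mu .
\]
The left-hand side is nonnegative, so $x_0\ge1/3$. Put $u:=\log x$ and $u_j:=\log P_jx$. From $2\cosh y-2\ge y^2$ we obtain $\sum_j\beta_j\|u_j-u\|^2\le2\mu$.

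Apply Lemma~\ref{lem:poincare} with $L_j:=\beta_j^{2/3}c_j^{1/3}$. Both $\sum_j\sqrt{c_jL_j}$ and $\sum_jL_j^2/\beta_j$ equal $\Gamma$, so Cauchy--Schwarz yields
\[
\frac{\Gamma^2}{84}\log\frac{x_0}{x_{T+1}}\le\sum_jL_j\|u_j-u\|\le\sqrt{2\mu\Gamma}.
\]
The second claim follows, since $\|\hat x-x^\star\|\ge Rx_{T+1}$ by \eqref{eq:blind}.
\end{proof}

For the next two instances, let $X$ be the set of all $Uu$ such that $u\in\Ran P$ is nonnegative, nonincreasing and equal to $R/2$ on $I_0$. Setting $u$ to zero beyond a cell boundary $s\ge1$ preserves these properties. Hence, if $U^*w$ vanishes beyond $s$, the projection of $w$ onto $X$ involves only the cells before $s$. This projection is therefore local as an oracle for $A_1$. The point $x^\star:=\frac R2U\mathbf 1_\Omega$ lies in $X$ and has norm at most $R$.

\begin{lemma}[Nonsmooth and skew instances]\label{lem:skew}
Let $L_1,\dots,L_d>0$ and $\Theta:=(\sum_j\sqrt{c_jL_j})^2$.
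\begin{enumerate}
\item[(i)] Take $A_1=\partial\iota_X$, and let oracle $j$ describe $L_j\dist(\cdot,E_j)$. The function $\iota_X+\sum_jL_j\dist(\cdot,E_j)$ vanishes at $x^\star$ and is at least $R\Theta/168$ at $\hat x$.
\item[(ii)] On $\cH\times\cH\cong\cH$ there are a normal cone $A_1$ and skew linear operators $C_j$ with $\|C_j\|\le L_j$, such that $A_1+\sum_jC_j$ has a zero of norm at most $R$, while all its values at the output have norm at least $R\Theta/1344$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $\hat x=Uu\in X$. By \eqref{eq:blind}, $u$ decreases from $R/2$ to $0$. Apply Lemma~\ref{lem:poincare} with $u_j=P_ju$, and then the triangle inequality.

(ii) Define $H_j$ on each $j$-interval $(a,b)$ by
\[
(H_ju)(s):=\operatorname{sign}(a+b-2s)\,\big(u(s)-u(a+b-s)\big).
\]
Then $\|H_j\|\le2$ and $H_j\mathbf 1_\Omega=0$. Let $Y$ be the closed ball of radius $R/2$ about the origin. Take for $A_1$ the normal cone of $X\times Y$, and set
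\[
C_j(x,y):=\tfrac12L_j\big(UH_j^*U^*y,\,-UH_jU^*x\big).
\]
We treat both components of a query as submitted vectors. The oracles are local because $H_j$ acts separately on the $j$-intervals. The point $(x^\star,0)$ is a zero of the sum.

Let $\xi$ be a value of the sum at the output $(\hat x,\hat y)$, and put $H:=\frac12\sum_jL_jUH_jU^*$. For every $y\in Y$, monotonicity gives
\[
\ip y{H\hat x}\le\ip\xi{(\hat x-x^\star,\hat y-y)}\le2R\|\xi\| .
\]
Hence $\|\xi\|\ge\|H\hat x\|/4$. As in (i), $\hat x=Uu$ with $u$ decreasing from $R/2$ to $0$; take $u$ right-continuous. On each $j$-interval, let $u_j$ be the value of $u$ at the midpoint. Since $u$ is monotone, $H_ju\ge|u_j-u|$ pointwise. Lemma~\ref{lem:poincare} now gives $\|H\hat x\|\ge R\Theta/336$.
\end{proof}

The last instance is a weighted form of the usual chain construction for nonexpansive maps, cf.\ \cite{PR}.

\begin{lemma}[Shift instance]\label{lem:shift}
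Let $\mu,\beta_1,\dots,\beta_d>0$. Suppose that each single evaluation of $C_j$ costs $c_j$ and that the total cost is at most $1$. Then there are $\frac1{\beta_j}$-cocoercive operators $C_j$ such that the zero $x^\star$ of $\mu\Id+\sum_jC_j$ has norm $R$ and
\[
\|\hat x-x^\star\|\ge R\exp\Big(-2\mu\Big/\sum_jc_j\beta_j\Big).
\]
\end{lemma}

\begin{proof}
Define $\lambda>0$ by $\sum_j\beta_j(e^{\lambda c_j}-1)=2\mu$, so that $\lambda\le2\mu/\sum_jc_j\beta_j$. On $L^2(0,\infty)$, let $x(s):=R\sqrt{2\lambda}\,e^{-\lambda s}$, let $S_j$ be the right shift by $c_j$, and let $b_j:=e^{\lambda c_j}x\mathbf 1_{(0,c_j)}$. The operator
\[
C_j(w):=\tfrac12\beta_j\big(w-US_jU^*w-Ub_j\big)
\]
is $\frac1{\beta_j}$-cocoercive because $US_jU^*$ is nonexpansive. Since $S_jx+b_j=e^{\lambda c_j}x$, the zero is $x^\star=Ux$.

Build $U$ as before, now starting the frontier at $0$ and advancing it by $c_j$ at each evaluation of $C_j$. This determines every answer. The frontier ends in $[0,1]$, and we complete $U$ orthogonally to the queries and the output. Then $U^*\hat x$ vanishes on $(1,\infty)$, where $x$ has norm $Re^{-\lambda}$.
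\end{proof}

\subsection{The characterization}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\cH$ be infinite-dimensional, let $(k,N)$ be any budget, and let $\cE$ be given by \eqref{eq:E}. Then
\[
\inf_{\text{methods with budget }(k,N)}\ \ \sup_{\mathcal P(R)}\ \Res\ \asymp\ \cE R .
\]
The implied constants are absolute, and the upper bound holds in every real Hilbert space.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound it suffices to treat the four terms of \eqref{eq:E} one at a time. Operators not used in an instance are set to zero, and calls to them are ignored.

\emph{A reduction.} In each of the three sums, separate the indices whose budget exceeds $k_1$ from the others, and keep the group that carries at least half of the sum. If the kept budgets exceed $k_1$, take the kept operators to be multiples of one operator and regard them as a single oracle. Its constant is the sum of their constants, and it has at most $k_1+1\le2k_1$ runs. At the cost of an absolute factor, we may thus assume that $\bar N_j$, or $\bar k_i$, bounds the number of runs of each oracle.

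\emph{The sum over $\tC\cup\tG$.} Let $K:=\sum_j\beta_j/\bar N_j^2$ and $c_j:=\beta_j/(K\bar N_j^3)$. Then $\sum_jc_j\bar N_j=1$, so \eqref{eq:prices} holds, and $\Gamma^3=K$. Apply Lemma~\ref{lem:quad} with $\mu:=K/120^2$ and $C_j:=\nabla f_j$. The instance is in $\mathcal P(R)$, and strong monotonicity gives $\Res\ge\mu\|x_1-x^\star\|\ge\mu R/9$.

\emph{The resolvent term.} Let $\mu:=\frac1{120}(\sum_i\sigma_i^2/\bar k_i^2)^{1/2}$. Use the same construction with the constants $\sigma_i^2/\mu$ and the budgets $\bar k_i$, so that again $\Gamma^3=120^2\mu$, and put $A_i:=\nabla f_i$. The first estimate of Lemma~\ref{lem:quad} says that the instance is in $\mathcal P(R)$. Each $A_i^{-1}$ with $i\ge2$ is $\mu\sigma_i^{-2}$-strongly monotone, so $\bs F$ is $\mu$-strongly monotone. Hence $\Res\ge\mu\|x_1-x^\star\|\ge\mu R/9$.

\emph{The sum over $\tL$.} Let $D:=\sum_j\beta_j/\bar N_j$ and $c_j:=\beta_j/(D\bar N_j^2)$. Then $\sum_jc_j\bar N_j=1$. Lemma~\ref{lem:skew}(ii) applies with $L_j=\beta_j$ and $\Theta=D$.

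\emph{The maximum over $\tC$.} Apply Lemma~\ref{lem:shift} to the single operator $C_j$, with price $1/N_j$ and $A_1=\mu\Id$, where $\mu:=\beta_j/(2N_j)$. It gives $\Res\ge\mu R/e$.
\end{proof}

\section{Consequences and special cases}\label{sec:cons}

\subsection{Convex minimization}
Let $\Phi:=\sum_{i=1}^ng_i+\sum_{j=1}^mf_j$. Here $g_1$ is proper, closed and convex, each $g_i$ with $i\ge2$ is convex and $M_i$-Lipschitz, and each $\nabla f_j$ has type $\tG$. A method uses $k_i$ proximal steps on $g_i$ and $N_j$ gradients of $f_j$, and returns a point $\hat x$.

\begin{theorem}\label{thm:convex}
Over all such problems with a minimizer of norm at most $R$, the minimax value of $\Phi(\hat x)-\min\Phi$ is, up to absolute constants,
\[
R\sum_{i\ge2}\frac{M_i}{\bar k_i}+R^2\sum_{j}\frac{\beta_j}{\bar N_j^2}.
\]
\end{theorem}

\begin{proof}
Let $D:=\sum_{i\ge2}M_i/\bar k_i$ and $\sigma_i^2:=M_i\bar k_iD/R^2$. Then $\sum_iM_i^2/\sigma_i^2\le R^2$, and the first term of $\cE$ is $D/R$. The sum rule applies because all terms except $g_1$ are continuous. Subgradients of $g_i$ have norm at most $M_i$ for $i\ge2$, so the optimality condition is a problem in $\mathcal P(\sqrt2R)$. For the output of Proposition~\ref{prop:upper} and $i\ge2$,
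\[
g_i(x_1)-g_i(x^\star)\le2M_i\|x_i-x_1\|+\ip{a_i}{x_1-x^\star}.
\]
Add the subgradient inequalities of $g_1$ and the $f_j$ at $x_1$, and use Cauchy--Schwarz. This gives $\Phi(x_1)-\Phi(x^\star)\le(2R+\|x_1-x^\star\|)\Res\lesssim\cE R^2$, which is the upper bound.

For the lower bound, use the reduction in the proof of Theorem~\ref{thm:main}. The quadratic instance there is $\mu$-strongly convex, so its objective error is at least $\frac\mu2(R/9)^2$. This gives the second sum. The first follows from Lemma~\ref{lem:skew}(i) with $L_i=M_i$ and $c_i=M_i/(D\bar k_i^2)$, for which $\Theta=D$.
\end{proof}

\begin{remark}\label{rem:free}
The lower bounds for gradient terms need no constraint. In Lemma~\ref{lem:quad}, drop $\iota_E$ and compose each $f_j$ with the projection onto $E$. The minimizer is unchanged. A gradient can be simulated by two projections onto $E$ and one run of oracle $j$. So the bounds hold for unconstrained convex quadratics with a known quadratic regularizer.
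\end{remark}

\subsection{Allocation of a total budget}
Let $n=1$. Suppose that an evaluation of $C_j$ costs $c_j>0$, and that resolvents are free, although each method uses a bounded number of them. A method may distribute its total budget $Q$ adaptively. Put
\[
\Theta:=\Big(\sum_{j\in\tL}\sqrt{c_j\beta_j}\Big)^2,\qquad
\Sigma:=\sum_{j\in\tC}c_j\beta_j,\qquad
\Gamma:=\sum_{j\in\tC\cup\tG}c_j^{2/3}\beta_j^{1/3}.
\]

\begin{corollary}\label{cor:price}
If $Q\ge2\sum_jc_j$, the minimax residual on $\mathcal P(R)$ is of order
\[
R\Big(\frac{\Theta+\Sigma}Q+\frac{\Gamma^3}{Q^2}\Big).
\]
\end{corollary}

\begin{proof}
Spend $Q/6$ on each of three allocations. Their numbers of evaluations are proportional to $(\beta_j/c_j)^{1/2}$ on $\tL$, to $\beta_j$ on $\tC$, and to $(\beta_j/c_j)^{1/3}$ on $\tC\cup\tG$. Add them and round up to obtain $N_j$, and take $k_1=\max_jN_j$. The cost is at most $Q$, and $\cE\le6(\Theta+\Sigma)/Q+36\Gamma^3/Q^2$.

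For the lower bound, use the prices $c_j/Q$ in Lemma~\ref{lem:skew}(ii), in Lemma~\ref{lem:shift} with $\mu=\Sigma/(2Q)$, and in Lemma~\ref{lem:quad} with $\mu=\Gamma^3/(120Q)^2$. These lemmas restrict only the total cost, so they cover adaptive allocations.
\end{proof}

\begin{corollary}\label{cor:strong}
Let $\tL=\emptyset$ and let $A_1$ be $\mu$-strongly monotone. Suppose that
\[
Q_0:=\frac\Sigma\mu+\sqrt{\frac{\Gamma^3}\mu}\ \ge\ \sum_jc_j .
\]
For $0<\varepsilon\le1/9$, the least total cost that guarantees $\|\hat x-x^\star\|\le\varepsilon R$ whenever $\|x^\star\|\le R$ is of order $Q_0\log(1/\varepsilon)$.
\end{corollary}

\begin{proof}
We have $\|x_1-x^\star\|\le\Res/\mu$. By Corollary~\ref{cor:price}, a cost of order $Q_0$ therefore halves the distance to $x^\star$. Restarting from the output gives the upper bound.

Conversely, suppose that the cost $Q$ suffices. Then $Q\ge\sum_jc_j$. Otherwise, on the instance with $A_1=\mu\Id$ and all $C_j=0$, some $C_j$ is never evaluated, and it could be any constant of norm $\mu R$. Lemmas~\ref{lem:quad} and~\ref{lem:shift} thus apply with the prices $c_j/Q$. They give $Q\ge\frac1{120}\sqrt{\Gamma^3/\mu}\,\log\frac1{3\varepsilon}$ and $Q\ge\frac\Sigma{2\mu}\log\frac1\varepsilon$.
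\end{proof}

For unit prices, the hypothesis on $Q_0$ holds whenever $\mu\le m\min_j\beta_j$. Together with Remark~\ref{rem:free}, this gives the cube-root law stated in the introduction.

\subsection{Special cases}

\subsubsection{Frugal methods}
Consider the setting of \cite{ACGN}, where all forward terms are cocoercive. With $k$ evaluations of every operator,
\[
\cE=\frac{(\sum_{i\ge2}\sigma_i^2)^{1/2}+\max_j\beta_j}{k}+\frac{\sum_j\beta_j}{k^2}.
\]
This settles, in the worst-case sense, how to split the forward term. Among the available decompositions, one should minimize $\max_j\beta_j+\frac1k\sum_j\beta_j$. If the constants of the pieces add up to that of the whole, refining helps until the largest piece carries a fraction $1/k$ of the total, and it gains at most a constant factor after that.

\subsubsection{The cost of frugality}
Take $n=1$ and $m\ge2$ gradient terms with unit prices and $\beta_j=j^{-3}$. As $\varepsilon\to0$, reaching the residual $\varepsilon R$ with equal frequencies takes of order $m\,\varepsilon^{-1/2}$ gradients. Frequencies proportional to $\sqrt{\beta_j}$ take of order $\sqrt m\,\varepsilon^{-1/2}$. Cube-root frequencies take of order $(\log m)^{3/2}\varepsilon^{-1/2}$, which is optimal.

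\subsubsection{Sliding}
A smooth term on its own needs about $R\sqrt{\beta_j/\varepsilon}$ gradients to reach the objective error $\varepsilon$. Sliding methods aim to keep this count, up to a common factor, for every term of a sum. By Theorem~\ref{thm:convex}, for $m$ terms and small $\varepsilon$ the best possible factor is of order $\sqrt m$. This replaces the exponential factor of \cite{KB}, and shows that some growth in $m$ is unavoidable. For equal constants and equal budgets, Theorem~\ref{thm:convex} recovers the deterministic orders of \cite{WS} for convex sums.

\section{Conclusions}

Formula \eqref{eq:E} describes what deterministic splitting can achieve with any distribution of evaluations among the operators. A schedule fixed in advance attains it, so choosing the order adaptively gains at most a constant factor in the worst case. The constants in our proofs are large, and we have not tested the method numerically. The method also has time-varying parameters and does not have minimal lifting. The optimal error for arbitrary budgets under a memory constraint, or in a fixed finite dimension, is not determined here.

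\end{document}
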